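\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Unbounded spectra and Hankel patterns]{Unbounded spectra of patterned random matrices come from Hankel patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

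\begin{abstract}
Random Toeplitz and Hankel matrices have limiting spectral distributions of unbounded support. Bose asked whether this is forced by their having only $O(n)$ independent entries, and Banerjee and Talukdar showed that it is not. We identify what does force it. Consider symmetric patterned matrices with independent standardized inputs of bounded moments, in which each variable occurs at most $\Delta$ times in a row. We prove that a limiting spectral distribution has unbounded support if and only if a positive proportion of the entries repeat exactly as in a Hankel matrix over an abelian group of order $O(n)$. An equivalent condition is that the single word $abcabc$ contributes to the sixth moment. In that case the tails are of Gaussian order, and otherwise the support lies in $[-2\sqrt{2\Delta},2\sqrt{2\Delta}]$. The main step is an inverse theorem: a partial Latin square of order $n$ with $\Omega(n^4)$ Thomsen figures agrees with the table of an abelian group on $\Omega(n^2)$ cells.
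\end{abstract}

\keywords{Patterned random matrices, Hankel matrices, Latin squares, Thomsen condition}

\maketitle

\section{Introduction}
Wigner \cite{Wig58} proved that the eigenvalues of a large symmetric matrix with independent standardized entries, divided by $\sqrt n$, follow the semicircular law on $[-2,2]$. The picture changes when entries are repeated. The Toeplitz matrix $n^{-1/2}(\xi_{|i-j|})$ and the Hankel matrix $n^{-1/2}(\xi_{i+j})$ also have limiting spectral distributions, but their supports are unbounded \cite{BDJ06,HM05}. The same is true of the symmetric and reverse circulant matrices. Bose and Sen \cite{BS08} treated all these models together under one hypothesis, called Property~B, which bounds the number of times a variable may occur in a row. The book \cite{Bos18} develops this theory.

The four examples with unbounded support use $O(n)$ independent variables, and Bose asked whether every matrix with so few variables behaves in this way. Banerjee and Talukdar \cite{BT26} gave a negative answer. They filled the rows with independently permuted copies of $n$ variables, symmetrized, and recovered the semicircular law. They suggested that unbounded support is caused by the arrangement of the repetitions rather than by their number. This leaves the problem of saying which arrangements are responsible.

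In this paper we solve that problem for all symmetric patterns with Property~B and inputs with bounded moments. Theorem~\ref{thm:main} says that the Hankel pattern is the only cause. The support is unbounded exactly when the rows and columns can be labelled by elements of an abelian group of order $O(n)$ so that, on a positive proportion of the cells, the variable is indexed by the sum of the two labels. No algebraic structure is assumed: the group is produced from the spectrum. The theorem also gives a finite test, since it is enough to count the circuits of one word of length six.

The group comes from an inverse theorem for Latin squares, Theorem~\ref{thm:inverse}. It is classical that a Latin square satisfying the Thomsen closure condition everywhere is the table of an abelian group \cite{Acz65}. Krsti\'c \cite{Krs85} treated the corresponding identities among several Latin squares; see also \cite{KZ10}. We need the case where the condition holds only a small positive proportion of the time. The closest earlier work is that of Gowers and Long \cite{GL20} on the quadrangle condition, which characterizes tables of arbitrary groups. They find a dense set of cells that agrees \emph{approximately} with the table of a metric group, and Green \cite{Gre20} proved that exact agreement is impossible in their setting. We start from their theorem and show that, for the Thomsen condition, the errors can be removed altogether. The main new point is that the errors generate a space with the doubling property (Lemmas~\ref{lem:reorder} and \ref{lem:doubling}). One step uses compactness, so we obtain no explicit bound for the proportion of cells.

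\section{The model}
Let $n$ run through an infinite set of positive integers. A \emph{link function} is a symmetric map $L_n$ from $[n]^2$ to a set of \emph{symbols}. The elements of $[n]^2$ are called \emph{cells}. We assume \emph{Property B}: there is a fixed integer $\Delta$ such that
\begin{equation}\label{eq:B}
 \#\{j\in[n]: L_n(i,j)=a\}\le\Delta\qquad\text{for all $n$, all $i\in[n]$ and all symbols $a$.}
\end{equation}
The number of symbols is not restricted. Let $(\xi_a)$ be independent real random variables with
\begin{equation}\label{eq:input}
 \bbE\xi_a=0,\qquad \bbE\xi_a^2=1,\qquad \sup_a\bbE|\xi_a|^r<\infty\quad\text{for every } r.
\end{equation}
The patterned matrix is
\[
 X_n:=\frac1{\sqrt n}\big(\xi_{L_n(i,j)}\big)_{i,j\in[n]}.
\]

\section{Preliminaries}
Let $\overline\mu_n$ be the expected empirical spectral distribution of $X_n$. We call $\mu$ the \emph{limiting spectral distribution} (LSD) if $\overline\mu_n\to\mu$ weakly. This holds in particular if the empirical spectral distribution converges to $\mu$ weakly in probability.

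A \emph{circuit} of length $h$ is a sequence $x_0,x_1,\dots,x_h=x_0$ in $[n]$. Its symbols are the $L_n(x_{i-1},x_i)$. Let $N_{2k}$ be the number of circuits of length $2k$ in which every symbol occurs an even number of times. When a circuit is built step by step, there are at most $n$ ways to use a new symbol and at most $\Delta$ ways to use a prescribed one. So the circuits with fewer than $k$ distinct symbols number $O_{k,\Delta}(n^k)$, and
\[
 \frac1n\bbE\Tr X_n^{2k}=\frac{N_{2k}}{n^{k+1}}+o(1)\le(2k-1)!!\,\Delta^k+o(1).
\]
Hence an LSD always exists along a subsequence, and any LSD satisfies
\begin{equation}\label{eq:moments}
 \beta_{2k}:=\int x^{2k}\,d\mu=\lim_n\frac{N_{2k}}{n^{k+1}}\le(2k-1)!!\,\Delta^k .
\end{equation}
We write $T_n$ for the number of circuits of length six whose symbols read $a,b,c,a,b,c$ for some $a,b,c$. Thus $T_n/n^4$ is the contribution of the word $abcabc$ to the sixth moment.

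A \emph{partial Latin square} is a set of triples $(x,y,z)$, called row, column and symbol, in which any two entries determine the third. It has \emph{order} $n$ if it is contained in $[n]^3$. A \emph{rectangle} and a \emph{skew rectangle} are lists of four of its triples, of the respective forms
\[
 (x_1,y,*),\ (x_2,y,*),\ (x_1,y',*),\ (x_2,y',*)
 \quad\text{and}\quad
 (x_1,y,*),\ (x_2,y,*),\ (x_1,*,z),\ (x_2,*,z).
\]
Coincidences are allowed. In both cases the \emph{label} is the list of the four starred entries.

We use the following known results. The first is stated with the metric rescaled.

\begin{theorem}[{\cite[Theorem 1.9]{GL20}}]\label{thm:GL}
For every $\varepsilon>0$ and every integer $B\geq1$ there is $\varepsilon'>0$ with the following property. Let $P$ be a partial Latin square of order $n$ with at least $\varepsilon n^5$ pairs of rectangles with equal labels. Then there are $P'\subseteq P$ with $|P'|\ge\varepsilon'n^2$, a group $\Gamma$ with a bi-invariant metric $d$ taking values in $[0,\infty]$, and maps $\iota_1,\iota_2,\iota_3:[n]\to\Gamma$, each sending distinct points to points at distance at least $B$, such that $d(\iota_1(x)\iota_2(y),\iota_3(z))\le1$ for all $(x,y,z)\in P'$.
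\end{theorem}

\begin{lemma}[{\cite[Corollary 6.20]{TV06}}]\label{lem:paths}
For every $\varepsilon>0$ there is $\varepsilon'>0$ such that a bipartite graph with at most $n$ vertices on each side and at least $\varepsilon n^2$ edges has sets of at least $\varepsilon'n$ vertices, one on each side, between which every pair is joined by at least $\varepsilon'n^2$ walks of length three.
\end{lemma}

\begin{theorem}[Hypergraph removal \cite{Gow07,NRS06,RS06}]\label{thm:removal}
For every $r$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that an $r$-partite $(r-1)$-uniform hypergraph with parts of size $N$ and at least $\varepsilon N^{r-1}$ edge-disjoint simplices has at least $\varepsilon'N^r$ simplices.
\end{theorem}

\begin{theorem}[Pontryagin; see \cite{MZ55}]\label{thm:lie}
A metrizable, connected, locally connected, locally compact abelian group of finite dimension is a quotient of some $\bbR^l$ by a discrete subgroup.
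\end{theorem}

\section{Main results}
\begin{definition}[Hankel pattern]
The link function $L_n$ \emph{contains a $\delta$-Hankel pattern} if there are an abelian group $G$ with $|G|\le n/\delta$, sets $I,J\subseteq[n]$, injections $f:I\to G$ and $g:J\to G$, and a set $E\subseteq I\times J$ of at least $\delta n^2$ cells such that, for all $(i,j),(i',j')\in E$,
\[
 L_n(i,j)=L_n(i',j')\iff f(i)+g(j)=f(i')+g(j').
\]
\end{definition}

\begin{theorem}[Unbounded LSD]\label{thm:main}
Assume \eqref{eq:B} and \eqref{eq:input}, and suppose that $X_n$ has LSD $\mu$. The following are equivalent.
\begin{enumerate}
\item[(a)] The support of $\mu$ is unbounded.
\item[(b)] The support of $\mu$ is not contained in $[-2\sqrt{2\Delta},2\sqrt{2\Delta}]$.
\item[(c)] For some $\delta>0$, $L_n$ contains a $\delta$-Hankel pattern for all large $n$.
\item[(d)] $\limsup_n T_n/n^4>0$.
\item[(e)] For some $C$ and all large $t$, $\ e^{-Ct^2}\le\mu(\{|x|>t\})\le2e^{-t^2/(2\Delta)}$.
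\end{enumerate}
\end{theorem}

The group in (c) is supplied by the next theorem.

\begin{theorem}[Inverse theorem]\label{thm:inverse}
For every $\delta>0$ there is $\delta'>0$ with the following property. Let $\cU$ be a set of at least $\delta n^4$ arrays of size $3\times3$ with entries in $[n]$. Suppose that the projection of $\cU$ to each of the three rows and to each of the three columns is a partial Latin square. Then there are an abelian group $G$ with $|G|\le n/\delta'$ and injections $f,g,h$ from subsets of $[n]$ to $G$ such that
\[
 f(x)+g(y)=h(z)
\]
for at least $\delta'n^2$ of the triples $(x,y,z)$ that occur as first rows in $\cU$.
\end{theorem}

A \emph{Thomsen figure} in a partial Latin square consists of rows $x_1,x_2,x_3$ and columns $y_1,y_2,y_3$ such that, for all $i\ne j$, the cells $(x_i,y_j)$ and $(x_j,y_i)$ are filled and carry the same symbol. A square of order $n$ has at most $n^4$ of them.

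\begin{corollary}[Thomsen figures]\label{cor:thomsen}
For every $\delta>0$ there is $\delta'>0$ such that every partial Latin square of order $n$ with at least $\delta n^4$ Thomsen figures has $\delta'n^2$ triples that embed in the addition table of an abelian group of order at most $n/\delta'$.
\end{corollary}

All three statements are proved in Section~\ref{sec:proofs}.

\section{Examples}
The Toeplitz link function contains a Hankel pattern below the diagonal, with $G=\bbZ/n\bbZ$, $f(i)=i$ and $g(j)=-j$. The Hankel and circulant cases are similar. So Theorem~\ref{thm:main} recovers the known cases of unbounded support. It also shows that the support remains unbounded if $99\%$ of the cells are refilled arbitrarily, subject to symmetry and \eqref{eq:B}.

Commutativity is essential. Index the rows and columns by the symmetric group $S_m$, and put $L_n(x,y)=\{x^{-1}y,y^{-1}x\}$. There are at most $n=m!$ variables and $\Delta=2$. A circuit counted by $T_n$ consists of a starting point and a solution of one of the equations $abca^{\pm1}b^{\pm1}c^{\pm1}=1$. A nontrivial reduced word in independent uniform permutations fixes a given point with probability $O(1/m)$. Hence $T_n=o(n^4)$, and every subsequential LSD has bounded support.

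Finally, replace each entry of a Wigner pattern by a constant $\Delta\times\Delta$ block. The LSD then has support $[-2\sqrt\Delta,2\sqrt\Delta]$. So the threshold in (b) is optimal up to a factor of at most $\sqrt2$.

\section{Proofs}\label{sec:proofs}
We first deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:inverse}. The remaining subsections prove Theorem~\ref{thm:inverse}. The constants in $\lesssim$ and $\gtrsim$ depend only on the parameters of the statement being proved, and never on $n$.

\subsection{From the spectrum to arrays}
By K\H{o}nig's edge colouring theorem, the cells can be given $\Delta$ colours so that cells with the same symbol and colour lie in different rows and different columns. Let $\sigma_{a,j}$ be the partial injection of $[n]$ that sends $x$ to $x'$ when the cell $(x,x')$ has symbol $a$ and colour $j$. A \emph{move} is a family $\rho_a=U'\sigma_{a,j}U$, indexed by the symbol $a$, where the colour $j$ and the partial injections $U,U'$ of $[n]$ are fixed. The triples $(x,\rho_ax,a)$ form a partial Latin square, which is a part of $L_n$ with its rows and columns relabelled. A \emph{route of order} $(a,b,c)$ is a partial map $(x,a,b,c)\mapsto\rho''_c\rho'_b\rho_ax$ made of three moves. Routes of the other five orders are defined in the same way.

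\begin{lemma}\label{lem:routes}
If two routes of opposite orders agree on at least $\delta n^4$ quadruples, then $L_n$ contains a $\delta'$-Hankel pattern, where $\delta'>0$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Let the orders be $(a,b,c)$ and $(c,b,a)$. Denote the points visited by $x_0,x_1,x_2,x_3$ and $x_0,x_5,x_4,x_3$. They form a hexagon whose opposite sides carry the same symbol. Two opposite sides and one more vertex determine the hexagon. Call a symbol \emph{rare} if it fills fewer than $\delta n/6$ cells. At most $\delta n^3/6$ pairs of cells share a rare symbol, so at least $\delta n^4/2$ hexagons use no rare symbol. They use at most $6n/\delta$ symbols in all. In the array
\begin{equation}\label{eq:array}
 \begin{pmatrix}x_0&x_1&a\\ c&x_2&x_3\\ x_5&b&x_4\end{pmatrix}
\end{equation}
each row and each column is a side of the hexagon together with its symbol. Now apply Theorem~\ref{thm:inverse} with $\lceil 6n/\delta\rceil$ in place of $n$.
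\end{proof}

\begin{lemma}\label{lem:branch}
Let $n\ge2$ and $\gamma>0$. If $N_{2k}\ge((8\Delta)^k+\gamma)n^{k+1}$, then $L_n$ contains a $\delta$-Hankel pattern, where $\delta>0$ depends only on $k$, $\Delta$ and $\gamma$.
\end{lemma}

\begin{proof}
\textbf{Step 1: branching states.}
A \emph{state} is a pair $v=(x,S)$, where $x\in[n]$ and $S$ is a set of symbols. Its height is $h=|S|$. From $v$ one may step to $(x',S\triangle\{L_n(x,x')\})$ for any $x'$. The step goes up or down according to the change in height. Then $N_{2k}$ is the number of closed walks of length $2k$ that start at a \emph{root} $(x_0,\emptyset)$.

Fix a root. For $t\le2k$ let $w_t(v)$ be the number of walks of length $t$ from the root to $v$. There are at most $n$ choices for an up step and at most $2k\Delta$ for a down step. Counting backwards from $v$, and then forwards from the root, gives
\begin{equation}\label{eq:walks}
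 w_t(v)\lesssim n^{(t-h)/2},\qquad \sum_{v\text{ of height }h}w_t(v)\lesssim n^{(t+h)/2}.
\end{equation}
Call $v$ \emph{heavy} if $w_t(v)\ge\varepsilon n^{(t-h)/2}$ for some $t\le2k$. Call $v$ \emph{branching} if it has down steps to heavy states along three different symbols.

Exactly $w_t(v)w_{2k-t}(v)$ closed walks are at $v$ at time $t$. By \eqref{eq:walks}, the closed walks that visit a state which is not heavy number $\lesssim\varepsilon n^k$. Those that visit a given state of height $h$ number $\lesssim n^{k-h}$. If all states of a closed walk are heavy and none is branching, there are at most $2\Delta$ choices for each down step. So there are at most $4^k(2\Delta)^kn^k$ such walks. Fix a sufficiently small $\varepsilon$ and sum over the roots. The hypothesis shows that, for some $h\le k$, there are $\gtrsim n^{h+1}$ pairs consisting of a root and a branching state of height $h$.

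\textbf{Step 2: three routes.}
Each such pair gives at least $\varepsilon^3n^{q'}$ triples of walks from the root to $v$ that end with up steps along three different symbols $a,b,c$. Here $q'$ is the total number of down steps in the three walks. Divide the steps of such a triple into \emph{slots} as follows. Each down step forms a slot with the last earlier step of the same walk that has the same symbol. The remaining steps form $h$ slots of size three, one for each element of $S$. Apart from the slots of the three final steps there are $q=q'+h-3$ slots. By the pigeonhole principle, $\gtrsim n^{q+4}$ triples have the same lengths, slots and colours of steps.

For each of these $q$ slots choose independently a random set $\Theta$ of symbols, including each symbol independently with probability $1/n$. Allow a step $x\to x'$ in that slot if it has the prescribed colour, its symbol is in $\Theta$, and no other symbol of row $x$ or column $x'$ is in $\Theta$. The allowed steps at any position form a partial injection. A given triple has all these steps allowed with probability at least $(n^{-1}(1-1/n)^{6n})^q$. So for some choice of the sets, $\gtrsim n^4$ triples survive. Each is determined by $(x_0,a,b,c)$. We have found three routes, ending with $a$, $b$ and $c$ respectively, that agree on $\gtrsim n^4$ quadruples.

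\textbf{Step 3: two opposite routes.}
If two of the three orders are opposite, Lemma~\ref{lem:routes} applies. Otherwise they are cyclic shifts of one another. After renaming, the routes $F_1,F_2,F_3$ have orders $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$. A quadruple is determined by the cells that carry $c$ in $F_1$ and $F_3$ and by the second point visited by $F_1$. Discarding rare symbols as before, we may assume that $c$ takes $\lesssim n$ values. At most $n^3$ triples $(x,a,b)$ occur. By Cauchy--Schwarz there is a symbol $c_0$ such that, for $\gtrsim n^4$ quadruples, the routes agree at both $(x,a,b,c)$ and $(x,a,b,c_0)$.

Write $F_1=\rho''_c\rho'_b\rho_a$ and $F_2=\theta''_a\theta'_c\theta_b$. On these quadruples,
\[
 F_3(x,a,b,c)=F_1(x,a,b,c)=\rho''_c\,\big((\rho''_{c_0})^{-1}\theta''_a\theta'_{c_0}\big)\,\theta_b\,x .
\]
The right side is a route of order $(b,a,c)$, which is opposite to the order of $F_3$. So Lemma~\ref{lem:routes} applies again.
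\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications (e)$\Rightarrow$(a)$\Rightarrow$(b) are clear. If (b) holds, then $\beta_{2k}>(8\Delta)^k$ for some $k$, and (c) follows from \eqref{eq:moments} and Lemma~\ref{lem:branch}.

\textbf{Proof of (c)$\Rightarrow$(d).}
We use the standard passage from hypergraph removal to linear patterns \cite{Sol04,Gow07}. Identify $E$ with a subset of $G^2$ of density at least $\delta^3$. Let $p_1,\dots,p_6:G^3\to G^2$ be the maps $(r_1,r_2,r_3)\mapsto(r_i,r_j)$ with $i\ne j$. For $z\in G^2$ define a hypergraph on six copies of $G^3$. The tuple obtained by omitting $w_i$ from $(w_1,\dots,w_6)$ is an edge if $z+\sum_j(p_i-p_j)(w_j)\in E$. Put $r=\sum_jw_j$ and $v=z-\sum_jp_j(w_j)$. Then $(w_1,\dots,w_6)$ is a simplex exactly when
\begin{equation}\label{eq:six}
 v+p_i(r)\in E\qquad(1\le i\le6).
\end{equation}
The simplices with $r=0$ are edge-disjoint. Their number is at most $|G^3|^5$, and its average over $z$ is at least $\delta^3|G^3|^5$. So Theorem~\ref{thm:removal} applies for a positive proportion of the $z$. Since $(v,r)$ is uniform when $z$ and the $w_j$ are, \eqref{eq:six} has $\gtrsim|G|^5$ solutions.

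Write $v=(s,t)$. The rows and columns labelled $s+r_1$, $t+r_2$, $s+r_3$, $t+r_1$, $s+r_2$, $t+r_3$, in this order, form a circuit counted by $T_n$. Each circuit arises at most $|G|$ times, and $|G|\ge\delta n$. Hence $T_n\gtrsim n^4$.

\textbf{Proof of (d)$\Rightarrow$(e).}
Once the colours are fixed, the two halves of a circuit counted by $T_n$ are routes of opposite orders. By Lemma~\ref{lem:routes}, there is $\delta>0$ such that $L_n$ contains a $\delta$-Hankel pattern for infinitely many $n$. For these $n$ consider the sequences $i_0,j_1,i_1,\dots,j_k,i_k$ with all $(i_{r-1},j_r)$ and $(i_r,j_r)$ in $E$. Regarding $E$ as a $0$--$1$ matrix, their number is $\mathbf 1^\top(EE^\top)^k\mathbf 1\ge\delta^{2k}n^{2k+1}$, by Jensen's inequality.

Classify the sequences by $i_0$, the multiset of the sums $f(i_{r-1})+g(j_r)$, and the multiset of the sums $f(i_r)+g(j_r)$. There are at most $(1+o(1))\,n(n/\delta)^{2k}/k!^2$ classes. Since $G$ is abelian, the class determines $f(i_k)$ and hence $i_k$. So two sequences in the same class form a circuit counted by $N_{4k}$. Cauchy--Schwarz now gives $\beta_{4k}\ge\delta^{6k}k!^2$. By \eqref{eq:moments} and the Paley--Zygmund inequality,
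\[
 \mu\big(\{x^{4k}\ge\beta_{4k}/2\}\big)\ge\frac{\beta_{4k}^2}{4\beta_{8k}}\ge e^{-C'k},
\]
with $C'$ independent of $k$. As $(\beta_{4k}/2)^{1/(4k)}$ is at least a constant multiple of $\sqrt k$, this is the lower bound in (e). The upper bound follows from $\int\cosh(\lambda x)\,d\mu\le e^{\Delta\lambda^2/2}$, which is a consequence of \eqref{eq:moments}.
\end{proof}

\subsection{From arrays to rough groups}
\begin{definition}[Rough group]
Let $K\ge2$. A \emph{$K$-rough group} is a finite set $W$ with an element $0$, operations $x+y$ and $-x$, and a metric $d$ with values in $[0,\infty]$, such that the following hold.
\begin{enumerate}
\item[(R1)] In each of the identities $(x+y)+z=x+(y+z)$, $x+y=y+x$, $x+0=x$ and $x+(-x)=0$, the two sides are always at distance at most $1$.
\item[(R2)] $d(x+z,y+z)\le d(x,y)+1$.
\item[(R3)] Two points at distance $r<\infty$ are joined by a chain of at most $3r$ steps of length at most $1$. Every ball of radius $1$ has at most $K$ points.
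\end{enumerate}
\end{definition}

Let $\cU$ be as in Theorem~\ref{thm:inverse}. Let $P_0$ be the set of triples that are the first row of at least $\delta n^2/2$ arrays. An array is determined by two of its rows, and each row has at most $n^2$ possible values. Hence $|P_0|\ge\delta n^2/2$.

\begin{lemma}\label{lem:rect}
If $P\subseteq P_0$ and $|P|\ge\varepsilon n^2$, then $P$ has $\gtrsim n^5$ pairs of rectangles with equal labels and $\gtrsim n^5$ pairs of skew rectangles with equal labels.
\end{lemma}

\begin{proof}
Keep only the arrays whose first row is in $P$. There are $\gtrsim n^4$ of them, so $\gtrsim n^6$ pairs of them have the same first column. Classify such a pair by its second rows $t$ and $s$, the entry $y$ of the first array, and the entry $z$ of the second. Since $t_1=s_1$, there are at most $n^5$ classes. Cauchy--Schwarz gives $\gtrsim n^7$ quadruples of arrays whose first rows form a skew rectangle and whose second rows are $t,t,s,s$ with $t_1=s_1$.

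Any two entries of a column determine the third, so the third rows of such a quadruple also form a skew rectangle. Classify the quadruples by this bottom skew rectangle and by $(t_3,s_2)$. There are at most $n^6$ classes, so $\gtrsim n^8$ pairs of quadruples lie in a common class. In such a pair the two top skew rectangles have equal labels, because each entry of the label is determined by the two entries below it. The pair of quadruples is determined by the two top skew rectangles and the rows $t,s$ of the first quadruple. There are at most $n^3$ choices for $(t,s)$, which proves the claim for skew rectangles. For rectangles, use the entry $y$ of the second array in place of $z$, and $s_3$ in place of $s_2$.
\end{proof}

\begin{proposition}\label{prop:rough}
There are a $K$-rough group $W$ with $K\lesssim1$ and $|W|\lesssim n$, injections $u,v$ from subsets of $[n]$ to $W$, and a set of $\gtrsim n^2$ triples $(x,y,z)\in P_0$ on which $z$ is a function of $u(x)+v(y)$.
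\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rect}, Theorem~\ref{thm:GL} applies to $P_0$. We obtain $P_1\subseteq P_0$ with $|P_1|\gtrsim n^2$. We identify its rows, columns and symbols with three $B$-separated subsets of $\Gamma$, so that $d(xy,z)\le1$ on $P_1$. After deleting sparse rows we may assume that every row lies in $\gtrsim n$ triples.

Write $g\approx g'$ if $d(g,g')$ is bounded by an absolute constant. Call a set \emph{thin} if it is covered by $\lesssim n$ balls of absolutely bounded radius, and \emph{small} if $\lesssim1$ such balls suffice. Only finitely many of these absolute constants occur, and they do not depend on $B$. We take $B$ to be an absolute constant much larger than all of them. Thus $x\approx x'$ implies $x=x'$ for rows, and likewise for columns and symbols. By bi-invariance, a product of an absolutely bounded number of small sets is small.

We use a simple counting principle. Suppose that a map from a set of size $N$ to $\Gamma$ takes a value $\approx g$ at least $M$ times, for each $g\in V$. Then $V$ is covered by $N/M$ balls of absolutely bounded radius, as one sees by taking a maximal separated subset of $V$.

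\textbf{Step 1: an approximate group.}
This step is a metric version of arguments of Tao \cite{Tao08}. Lemma~\ref{lem:paths} gives a set $\cX_1$ of $\gtrsim n$ rows and a set $\cY_1$ of $\gtrsim n$ columns. For $x\in\cX_1$ and $y\in\cY_1$, each walk $x,y',x',y$ gives
\[
 xy=(xy')(x'y')^{-1}(x'y)\approx z_1z_2^{-1}z_3 ,
\]
and different walks give different triples of symbols. So $\cX_1\cY_1$ is thin. Next, $xx'^{-1}=(xy)(x'y)^{-1}$ for each $y\in\cY_1$. Replacing the two factors by centres of covering balls gives $\gtrsim n$ different pairs of centres. So $\cX_1\cX_1^{-1}$ is thin.

By Cauchy--Schwarz, $x_0p^{-1}\approx xq^{-1}$ for $\gtrsim n^3$ quadruples in $\cX_1$. Hence there are $x_0\in\cX_1$ and $\cX\subseteq\cX_1$ with $|\cX|\gtrsim n$ such that every $g\in x_0^{-1}\cX\cup\cX^{-1}x_0$ satisfies $g\approx p^{-1}q$ for $\gtrsim n$ pairs $p,q\in\cX_1$. For $r=2000$ such elements,
\[
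 x_0g_1\cdots g_rx_0^{-1}\approx(x_0p_1^{-1})(q_1p_2^{-1})\cdots(q_rx_0^{-1})
\]
in $\gtrsim n^r$ ways. Replace the $r+1$ factors by centres of the balls covering $\cX_1\cX_1^{-1}$. For fixed $g_i$, these centres determine $p_1,q_1,p_2,\dots$ in turn. The counting principle shows that $S^{1000}$ is thin, where $S:=\cX\cX^{-1}$. Fix an absolute $r_0$ such that every $r_0$-separated subset of $S^{1000}$ has $\lesssim n$ elements.

We record Ruzsa's covering argument. Let $Q\subseteq S$ be $B$-separated with $|Q|\gtrsim n$, and let $V\subseteq S^{999}$. Take a maximal $F\subseteq V$ for which the sets $Qf$, $f\in F$, are at mutual distance at least $r_0$. Then
\begin{equation}\label{eq:cover}
 |F|\lesssim1,\quad\text{and every element of $V$ is $\approx$ an element of }Q^{-1}QF .
\end{equation}

\textbf{Step 2: the commutators form a small set.}
This step follows the idea of Neumann's theorem on commuting probability \cite{Neu89}. Let $P_2$ consist of the triples of $P_1$ with row in $\cX$. By Lemma~\ref{lem:rect}, $P_2$ has $\gtrsim n^5$ pairs of skew rectangles $(x_1,x_2,y,z)$ and $(x_1',x_2',y',z')$ with equal labels. In such a pair $x_iy\approx x_i'y'$ and $x_i^{-1}z\approx x_i'^{-1}z'$. Therefore
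\[
 g:=x_1x_2^{-1}\approx x_1'x_2'^{-1},\qquad h:=x_2'x_2^{-1}\approx x_1'x_1^{-1},\qquad gh\approx x_1'x_2^{-1}\approx hg .
\]
Each triple $(x_1,x_2,x_2')$ comes from at most $n^2$ pairs. So there are $x_*\in\cX$ and $Q\subseteq\cX x_*^{-1}$ with $|Q|\gtrsim n$ such that each $g\in Q$ satisfies $gh\approx hg$ for all $h$ in a set $Q_g\subseteq\cX x_*^{-1}$ of size $\gtrsim n$. Put $H=Q^{-1}Q$.

Apply \eqref{eq:cover} to $Q_g$ and $V=Q^{-1}$. It shows that $\{qgq^{-1}:q\in Q\}$ is small, uniformly in $g\in Q$. Taking inverses and products, the same is true for $g\in H^{101}$. By the pigeonhole principle, $qgq^{-1}\approx q_0gq_0^{-1}$ for some $q_0\in Q$ and $\gtrsim n$ elements $q\in Q$. So every $g\in H^{101}$ commutes, up to $\approx$, with a $B$-separated set of $\gtrsim n$ elements $q_0^{-1}q$ of $H$.

Write $[g,h]=ghg^{-1}h^{-1}$ and let $g,h\in H^{100}$. Choose $h'$ from the set just found for $g$, and then $g'$ from the set found for $hh'$. Then $[gg',hh']\approx[g,hh']\approx[g,h]$. Replacing $gg'$ and $hh'$ by centres of the balls covering $S^{1000}$ gives $\gtrsim n^2$ different pairs of centres. By the counting principle, $\{[g,h]:g,h\in H^{100}\}$ is small.

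\textbf{Step 3: the rough group.}
By \eqref{eq:cover} there is $F_0\subseteq H^2$ with $|F_0|\lesssim1$ such that every element of $H^2$ is $\approx$ an element of $HF_0$. The set
\[
 D:=F_0\cup F_0^{-1}\cup\{[g,h]:g,h\in H^{100}\}
\]
is small, and so is $D^{100}$. Let $W$ be a maximal $r_0$-separated subset of $H$ that contains the identity, which we call $0$. Then $|W|\lesssim n$. If $W'$ is the part of $W$ in a ball of absolutely bounded radius, then the products $qw$ with $q\in Q$ and $w\in W'$ are $r_0$-separated. Hence $|W'|\lesssim1$.

For $x,y\in W$ choose $x+y$ and $-x$ in $W$ so that $xy\approx(x+y)f$ for some $f\in F_0$, and $-x\approx x^{-1}$. Define a graph on $W$ as follows. Whenever $p$ and $q$ are the two sides of an instance of an identity in (R1), join $p$ to $q$, and join $p+w$ to $q+w$ for every $w\in W$.

If $p',q'$ are adjacent, then $p'^{-1}q'$ is $\approx$ a word of at most $14$ letters from $H^2$. At most six letters are from $F_0\cup F_0^{-1}$, and the others cancel in pairs after reordering. The reordering needs at most $91$ adjacent transpositions. Each multiplies the word by a commutator of two elements of $H^{100}$. So $p'^{-1}q'$ is $\approx$ an element of $D^{100}$, and the graph has degree $\lesssim1$.

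Let $d_0$ be the graph metric. Since $(x+w)+w'$ is adjacent or equal to $x+(w+w')$, every map $x\mapsto x+w'$ is $3$-Lipschitz for $d_0$. For the same reason the metric
\[
 d_1(x,y):=\max\Big(d_0(x,y),\ \max_{w\in W}d_0(x+w,y+w)\Big)
\]
satisfies $d_1(x+z,y+z)\le d_1(x,y)+2$. Also $d_0\le d_1\le3d_0$. So $W$ with the metric $d_1/3$ is a $K$-rough group with $K\lesssim1$.

\textbf{Step 4: the triples.}
Delete the sparse columns of $P_2$, so that each remaining column lies in $\gtrsim n$ triples. Then $\gtrsim n^3$ pairs of triples share a symbol. So some column $y_0$ shares a symbol with $\gtrsim n$ columns $y$, and these columns carry $\gtrsim n^2$ triples. Each such $y$ is $\approx$ an element of $\cX^{-1}\cX y_0$. On these triples,
\[
 (xx_*^{-1})\,(x_*yy_0^{-1}x_*^{-1})\approx zy_0^{-1}x_*^{-1},
\]
and both factors on the left are $\approx$ elements of the symmetric set $S^2$. Apply \eqref{eq:cover} with $V=S^2$ to the second factor and to the inverse of the first. By the pigeonhole principle there are fixed $f,f',f''$ and $\gtrsim n^2$ triples on which
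\[
 fxx_*^{-1}\approx u(x),\qquad x_*yy_0^{-1}x_*^{-1}\approx v(y)f',\qquad u(x)v(y)\approx(u(x)+v(y))f'',
\]
with $u(x),v(y)\in W$. Separation of the rows and of the columns shows that $u$ and $v$ are injective. Separation of the symbols shows that $u(x)+v(y)$ determines $z$.
\end{proof}

\subsection{Rough groups have the doubling property}
Let $W$ be a $K$-rough group. In this subsection the constants in $O(\cdot)$ are absolute. We put $x-y=x+(-y)$ and $|x|=d(x,0)$, and we write $x=y+O(r)$ if $d(x,y)=O(r)$. By (R1) and (R2), every fixed identity of abelian groups holds up to $O(1)$, and
\[
 d(x,y)=|x-y|+O(1),\qquad d(x\pm y,x'\pm y')\le d(x,x')+d(y,y')+O(1).
\]
By (R3), a ball of radius $r$ has at most $K^{3r}$ points. So there is $K_1=K^{O(1)}$ such that each of the equations $x\pm a=b$ and $a\pm x=b$ has at most $K_1$ solutions $x$.

For $y\in W^k$ let $\Sigma y$ be the sum $y_1+\dots+y_k$, bracketed along a balanced binary tree. An \emph{alphabet} is a list $(a_1,\dots,a_m)$ of elements of $W$. To \emph{sort} a word in this alphabet is to arrange its letters by increasing index. The \emph{cost} of sorting is the distance between the sums before and after.

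\begin{lemma}\label{lem:sums}
Let $y,y',z\in W^k$.
\begin{enumerate}
\item[(i)] Changing the bracketing or deleting zero entries changes $\Sigma y$ by $O(k)$.
\item[(ii)] If $z_j=y_j+y'_j+O(1)$ for all $j$, then $\Sigma z=\Sigma y+\Sigma y'+O(k)$. The same holds for differences.
\item[(iii)] If $y^\circ$ is $y$ with $y_j$ replaced by $0$, then $\Sigma y=\Sigma y^\circ+y_j+O(\log2k)$.
\item[(iv)] A word of length $k$ in an alphabet of size $m$ is sorted at cost $O(k\log2m)$.
\item[(v)] Suppose that all words of length $m$ in an alphabet of size $m$ are sorted at cost at most $\gamma m$, where $\gamma\ge1$. If $m$ divides $k$, then all words of length $k$ are sorted at cost $O(\gamma k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a bracketed sum $T$, let $c(T)$ be the maximum over $x$ of the distance between $x+T$ and the result of adding the terms of $T$ to $x$ one at a time. Then $c(T_1+T_2)\le c(T_1)+c(T_2)+2$. This reduces (i) to sums taken from left to right, for which it is clear. Parts (ii) and (iii) follow by induction along the tree, with an error $O(1)$ at each node involved.

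For (iv), write $y_j=y_j'+y_j''+O(1)$, where $y'$ keeps the letters from the first half of the alphabet, $y''$ keeps the others, and all remaining entries are $0$. By (i) and (ii), separating the two subwords costs $O(k)$. Repeat within each nonempty subword. There are $O(\log2m)$ rounds.

For (v), cut the word into blocks of length $m$ and sort each block. The sum of a sorted block is $\Sigma(n_1a_1,\dots,n_ma_m)+O(m)$, where the $n_i$ count its letters. Add these vectors one at a time, using (ii) at cost $O(m)$ each. The result is a bracketing of the sorted word with at most $k$ zeros inserted, so (i) applies.
\end{proof}

For a permutation $\pi$ of the coordinates put $e_\pi(y)=\Sigma(\pi y)-\Sigma y$. Part (iv) gives $|e_\pi(y)|=O(k\log 2k)$. This bound just fails to exclude exponential growth of balls. The next lemma improves it, using the finiteness of $W$. Random alphabets play a role here similar to that of random generators in the Alon--Roichman theorem \cite{AR94}.

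\begin{lemma}\label{lem:reorder}
For every $\varepsilon>0$ there is $k_0=k_0(\varepsilon,K)$ such that $|e_\pi(u)|\le\varepsilon k\log k$ for every power of two $k\ge k_0$, every $\pi$ and every $u\in W^k$.
\end{lemma}

\begin{proof}
Write $e=e_\pi$. By Lemma~\ref{lem:sums}(ii), $e$ respects sums and differences up to $O(k)$. By (iii), changing one coordinate changes $e$ by $O(\log k)$. In particular, as a function of one coordinate, $e$ takes at most $k^{C}$ values, where $C=O(\log K)$. We shall choose $\eta$ small, then a large power of two $m\ge K_1^2$ with $m\geq4$, then $m'$, and finally $k_0$.

\textbf{Step 1: alphabets that are cheap to sort.}
The \emph{type} of $b\in W^m$ is the list of the values $e_\sigma(b_{w_1},\dots,b_{w_m})$ over all permutations $\sigma$ of $[m]$ and all $w\in[m]^m$. These values lie in a ball of radius $O(m\log m)$. So the number of types is at most some $\Lambda_0=\Lambda_0(m,K)$. Choose $b,b'$ independently and uniformly from the most common type, and let $A$ be the random alphabet with letters $a_i=b_i-b_i'$. Subtracting equal values of $e_\sigma$ shows that every word of length $m$ in $A$ is sorted at cost $O(m)$. By Lemma~\ref{lem:sums}(v),
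\begin{equation}\label{eq:cheap}
 |e(w)|=O(k)\qquad\text{for every word $w$ of length $k$ in $A$.}
\end{equation}
The constant here does not depend on $m$.

For a probability measure $\rho$ on $W$ put $\|\rho\|^2=|W|\sum_x\rho(x)^2$. Let $\rho*A$ be the law of $x+a_i$, where $x$ has law $\rho$ and $i$ is uniform and independent. Then $\|\rho*A\|^2/|W|$ is the probability that two independent samples $x+a_i$ and $x'+a_{i'}$ coincide. The case $i=i'$ contributes at most $K_1\|\rho\|^2/m$ to $\|\rho*A\|^2$. When $i\ne i'$, at most $K_1^2$ values of $b_i$ give a coincidence, the other variables being fixed. The pair $(b,b')$ has density at most $\Lambda_0^2$ with respect to the uniform measure. Hence
\[
 \bbE\|\rho*A\|^2\le m^{-1/2}\|\rho\|^2+\Lambda,\qquad\Lambda:=K_1^2\Lambda_0^2 .
\]
Take $\ell=\lceil2\log(K_1k^C)/\log m\rceil$ independent copies $A_1,\dots,A_\ell$ of $A$. Let $\rho'$ be obtained from $\rho$ by applying them in turn. If $\rho$ is random, independent of the alphabets, and $\bbE\|\rho\|^2\le K_1k^C$, then
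\begin{equation}\label{eq:flat}
 \bbE\|\rho'\|^2\le1+2\Lambda .
\end{equation}

\textbf{Step 2: one more alphabet.}
Let $c_1,\dots,c_{m'}$ be uniform in $W$, independent of each other and of everything above. Define a measure on $W^2$ by
\[
 \kappa(x,x')=\frac{\rho'(x)}{m'}\,\#\{i:x'-x=c_i\}.
\]
Its mean over the $c_i$ is the product of $\rho'$ and the uniform measure. Its first marginal at $x$ has variance at most $K_1\rho'(x)^2/m'$. Its second marginal at $x'$ has variance at most $K_1\|\rho'\|^2/(m'|W|^2)$. So each marginal differs from its mean by at most $\|\rho'\|\sqrt{K_1/m'}$ in expected $\ell^1$ norm. Trim the excess mass of $\kappa$ and complete it to a coupling of $\rho'$ with the uniform measure. Call a sample $(x,x')$ from this coupling a \emph{failure} if $x'-x$ is not one of the $c_i$. By \eqref{eq:flat}, the overall probability of failure is at most $3\sqrt{K_1(1+2\Lambda)/m'}$. We choose $m'$ so that this is at most $\eta$.

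\textbf{Step 3: resampling without changing $e$.}
Let $y$ have law $\nu_1\otimes\dots\otimes\nu_k$, where each $\nu_j$ is at most $K_1$ times the uniform measure. Let $y$ be independent of all the alphabets. For $j=1,\dots,k$ in turn, do the following with fresh randomness. Let $V$ be the set of values of the $j$th coordinate that leave $e$ of the current vector unchanged, and let $\rho$ be $\nu_j$ conditioned on $V$. Sample $\tilde y_j$ from $\rho$. Add to it uniform letters of $A_1,\dots,A_\ell$ in turn, obtaining $x_j$. Then sample $y_j'$ given $x_j$ from the coupling of Step~2. Finally, replace the $j$th coordinate of the current vector by $\tilde y_j$.

Given the alphabets, each replacement preserves the law of the current vector. So $\rho$ is independent of the alphabets. There are at most $k^C$ level sets, so $\bbE\|\rho\|^2\le K_1\bbE[1/\nu_j(V)]\le K_1k^C$. Thus the expected number of failures is at most $\eta k$. Each $y'_j$ is uniform given all the earlier steps and $y$. Hence $y'$ is uniform in $W^k$ and independent of $y$. By construction $e(\tilde y)=e(y)$.

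After changing $y'$ at the failures, we have $y'_j=x_j+c_{i_j}+O(1)$ for all $j$ and suitable $i_j$. Also $x$ is obtained from $\tilde y$ by adding one word from each $A_i$. By \eqref{eq:cheap} and Lemma~\ref{lem:sums}(ii) and (iv),
\[
 \bbE\,d\big(e(y),e(y')\big)=O\big(\ell k+k\log 2m'+\eta k\log k\big).
\]
With the parameters chosen in the stated order, this is at most $\frac\varepsilon3k\log k$.

This bound concerns only the laws of the independent vectors $y$ and $y'$. Apply it to a uniform vector $y$ and to $y+u$. The triangle inequality gives $\bbE\,d(e(y),e(y+u))\le\frac{2\varepsilon}3k\log k$. The distance on the left is always $|e(u)|+O(k)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:doubling}
There are $C$ and $r_1$, depending only on $K$, such that for $r\ge r_1$ the ball $\{|x|\le r\}$ is covered by $C$ balls of radius $r/4$.
\end{lemma}

\begin{proof}
Choose $\varepsilon$ small and then an integer $s$ large, both in terms of $K$. Let $m$ be the least power of two that is at least $K^{6s}$. List the ball of radius $2s$ about $0$ as $a_1,\dots,a_m$, with repetitions. For large $r$, fix a multiple $k$ of $m$ between $3r/s$ and $6r/s$.

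By (R3), any $x$ with $|x|\le r$ is joined to $0$ by $k$ steps of length at most $s$. Summing the increments shows that $x$ is within $O(k)$ of the sum of a word of length $k$ in the $a_i$. By Lemma~\ref{lem:reorder} and Lemma~\ref{lem:sums}(v),
\[
 x=\Sigma(n_1a_1,\dots,n_ma_m)+O(k+\varepsilon k\log m),\qquad 0\le n_i\le k,
\]
where the multiples are formed from left to right. The error is $O(r/s+\varepsilon r\log K)$. Rounding each $n_i$ down to a multiple of $\lceil\varepsilon k/m\rceil$ adds an error $O(\varepsilon r+m)$. The total is at most $r/4$, and at most $(m/\varepsilon+1)^m$ rounded sums occur.
\end{proof}

\subsection{From rough groups to groups}
\begin{proposition}\label{prop:exact}
For every $K$ there is $C$ with the following property. For every $K$-rough group $W$ there are an abelian group $G$ with $|G|\le|W|$ and a map $\psi:W\to G$ such that each fibre of $\psi$ has at most $C$ points and $\psi(x+y)-\psi(x)-\psi(y)$ takes at most $C$ values.
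\end{proposition}

\begin{proof}
Suppose that for each integer $\nu\ge2$ some $K$-rough group $W_\nu$ fails the conclusion with $C=\nu$. Divide its metric by $R_\nu=\sqrt{\log\nu}$, and fix a nonprincipal ultrafilter. Below, $o(1)$ tends to zero along the ultrafilter, uniformly in all other variables. We write $x\simeq y$ for $d(x,y)=o(1)$, and we drop the index $\nu$. The averaging in Steps~2 and 4 is the method of Kazhdan \cite{Kaz82}.

\textbf{Step 1: a chart.}
Let $\cG$ be the ultralimit of the pointed metric spaces $(W_\nu,0)$. It is an abelian group with a complete invariant metric. By Lemma~\ref{lem:doubling} it is doubling, and hence locally compact and finite-dimensional. By (R3), points at distance $r$ are joined by a path of length at most $3r$. So $\cG$ is connected and locally connected. Theorem~\ref{thm:lie} gives a covering homomorphism $p:\bbR^l\to\cG$, where $l=0$ is allowed. Use the supremum norm on $\bbR^l$ and put $Q_r=[-r,r]^l$. After rescaling $\bbR^l$, $p$ is injective on $Q_{100}$.

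By lifting $p$ on finer and finer grids we get Borel maps $\varphi_0:Q_{100}\to W$ such that $\varphi_0(t_\nu)$ converges to $p(t)$ whenever $t_\nu\to t$. Then $\varphi_0(s+t)\simeq\varphi_0(s)+\varphi_0(t)$ where defined. Also $\varphi_0(s)\simeq\varphi_0(t)$ if and only if $s-t=o(1)$. For $x\in W$, let $\log x\in Q_{100}$ minimize $d(\varphi_0(\cdot),x)$. Since $p$ is open, for every $\eta>0$ there is $\kappa(\eta)>0$ such that
\begin{equation}\label{eq:chart}
 |x|\le\kappa(\eta)\quad\Longrightarrow\quad x\simeq\varphi_0(\log x)\ \text{ and }\ |\log x|\le\eta .
\end{equation}

\textbf{Step 2: extending the chart to $\bbR^l$.}
Let $r\ge1$. Call a Borel map $\varphi:Q_r\to W$ \emph{$\tau$-good} if it is within $\tau$ of $\varphi_0$ on $Q_1$, and $d(\varphi(s+t),\varphi(s)+\varphi(t))\le\tau$ whenever $s,t,s+t\in Q_r$. We claim that, for a sufficiently small fixed $\tau$, a $\tau$-good map on $Q_r$ yields an $o(1)$-good map on $Q_{2r}$, uniformly in $r$ and in the map. In this step, a quantity is called \emph{small} if its limit tends to $0$ with $\tau$, uniformly.

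Put $M=\sqrt{R_\nu}$. Write $s\in Q_{2Mr}$ as $s'+rq$, with $s'\in[0,r)^l$ and $q\in\bbZ^l$, and set
\[
 \varphi_1(s)=\varphi(s')+\sum_{i=1}^lq_i\,\varphi(re_i),
\]
where the $e_i$ are the standard basis vectors. Manipulating the multiples costs $O_l(M/R_\nu)=o(1)$. When two points are added, the carry lies in $\{0,1\}^l$, and it is absorbed by $O_l(1)$ uses of the additivity of $\varphi$ on $Q_r$. So $\varphi_1$ is additive up to $O_l(\tau)+o(1)$, and it is within the same distance of $\varphi_0$ on $Q_1$.

By \eqref{eq:chart}, $\varphi_1(s+t)\simeq\varphi_1(s)+\varphi_1(t)+\varphi_0(c(s,t))$ for a small Borel function $c$ with values in $\bbR^l$. Computing $\varphi_1(s+t+w)$ in two ways gives
\[
 c(s,t)+c(s+t,w)=c(t,w)+c(s,t+w)+o(1).
\]
Let $u(s)$ be the average of $c(s,w)$ over $w\in Q_{Mr}$. Since $M\to\infty$, averaging the last identity gives $c(s,t)=u(s)+u(t)-u(s+t)+o(1)$ on $Q_{4r}$. Hence $\varphi_2(s):=\varphi_1(s)+\varphi_0(u(s))$ is additive up to $o(1)$ on $Q_{4r}$.

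On $Q_1$ we have $\varphi_2(s)\simeq\varphi_0(s+v(s))$, where $v$ is small and additive up to $o(1)$. Let $A$ be the linear map with $Ae_i=v(e_i)$. For small $\tau$ we have $\|A\|\le1/2$. The bounded function $w=v-A$ satisfies $w(s\bmod1)=w(s)+o(1)$ on $Q_1$, and $w(2s\bmod1)=2w(s)+o(1)$ on $[0,1)^l$. Taking suprema shows that $w=o(1)$. So $\varphi_2\circ(I+A)^{-1}$ is additive up to $o(1)$ on $Q_{2r}$. It is $\simeq\varphi_0$ on $Q_{1/2}$, and therefore on $Q_1$. This proves the claim.

We start from $\varphi_0$ and iterate the claim. The error does not accumulate, because each output is again $\tau$-good. Since $W$ is finite, Tychonoff's theorem gives a map $\varphi:\bbR^l\to W$ with $\varphi(s+t)\simeq\varphi(s)+\varphi(t)$ for all $s,t$, and with $\varphi\simeq\varphi_0$ on $Q_1$. By additivity, $\varphi\simeq\varphi_0$ on $Q_{100}$.

\textbf{Step 3: the points at finite distance from $0$.}
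By \eqref{eq:chart}, $|\varphi(t)|\le\kappa(1)$ implies $\varphi(t-\log\varphi(t))\simeq0$. Choose $\theta=o(1)$ that bounds the error here, and put $Z=\{t:|\varphi(t)|\le\theta\}$. Then $\varphi(t)\simeq0$ if and only if $t$ is within $o(1)$ of $Z$. Two points of $Z$ at distance at most $100$ are at distance $o(1)$. So $Z$ splits into well separated clusters of diameter $o(1)$. Sums and differences of points of $Z$ lie within $o(1)$ of $Z$, so the clusters form an abelian group.

Pick a point $t(\gamma)$ in each cluster $\gamma$. As in Hyers' theorem \cite{Hye41}, $\lim_j2^{-j}t(2^j\gamma)$ is a homomorphism within $o(1)$ of $t(\gamma)$. Its image $\Lambda$ is a subgroup of $\bbR^l$ whose nonzero elements have norm at least $99$. Choosing coset representatives, we regard $\varphi$ as a map on $\bbT=\bbR^l/\Lambda$. It is additive up to $o(1)$, and $\varphi(t)\simeq0$ only if $t=o(1)$ in $\bbT$.

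If $|x-\varphi(t)|\le\kappa(1)$, then $x\simeq\varphi(t+\log(x-\varphi(t)))$, with a uniform error. Apply this at each point of a chain given by (R3). It follows that every $x\in W$ with $|x|<\infty$ is $\simeq\varphi(t)$ for some $t\in\bbT$.

\textbf{Step 4: splitting.}
Identifying points at finite distance turns $W$ into a finite abelian group $G_0$. Choose representatives $\sigma:G_0\to W$. By Step~3 there is $c:G_0^2\to\bbT$ with
\[
 \sigma(g)+\sigma(h)\simeq\sigma(g+h)+\varphi(c(g,h)).
\]
By (R1), both $c(g,h)-c(h,g)$ and the coboundary
\[
 \partial c(g,h,k)=c(h,k)-c(g+h,k)+c(g,h+k)-c(g,h)
\]
are $o(1)$. Lift $\partial c$ to a function $\alpha=o(1)$ with values in $\bbR^l$. Then $\partial\alpha$ takes values in $\Lambda$ and is $o(1)$, so it vanishes. Averaging over the last variable gives $\alpha=\partial\beta$ with $\beta=o(1)$. So $c'=c-\beta$ is an exact cocycle with values in $\bbT$. Its commutator pairing $c'(g,h)-c'(h,g)$ is additive in each variable and is $o(1)$, so it also vanishes. Thus $c'$ defines an abelian extension of $G_0$ by $\bbT$. This extension splits, because $\bbT$ is divisible. That is, $c'(g,h)=w(g)+w(h)-w(g+h)$ for some $w:G_0\to\bbT$.

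The map $\Phi(g,t)=\sigma(g)+\varphi(t-w(g))$ from $G_0\times\bbT$ to $W$ is additive up to $o(1)$. If $\Phi(g,t)\simeq\Phi(g',t')$, then $g=g'$ and $t-t'=o(1)$. Every $x\in W$ is $\simeq\Phi(\psi_0(x))$ for some $\psi_0(x)$. It follows that $\psi_0(x+y)=\psi_0(x)+\psi_0(y)+(0,o(1))$.

\textbf{Step 5: rounding.}
We use an argument of Rogers \cite{Rog50}. Let $\Lambda_1\supseteq\Lambda$ be maximal among the subgroups of $\bbR^l$ whose nonzero elements have norm at least $1$. By maximality, $\Lambda_1$ spans $\bbR^l$ and $\frac12\Lambda_1\subseteq\Lambda_1+Q_1$. Iterating gives $2^{-j}\Lambda_1\subseteq\Lambda_1+Q_2$ for all $j$, and so $\bbR^l=\Lambda_1+Q_2$.

Put $G=G_0\times(\Lambda_1/\Lambda)$. The map $\Phi$ is injective on $G$, so $|G|\le|W|$. Obtain $\psi(x)\in G$ by moving the second coordinate of $\psi_0(x)$ by at most $2$. Then $\psi(x+y)-\psi(x)-\psi(y)$ lies in the image of $\Lambda_1\cap Q_7$, which has at most $15^l$ points. If $\psi(x)=\psi(y)$, then $x-y\simeq\varphi_0(t)$ for some $t\in Q_4$. So the fibres of $\psi$ have diameter $O(R_\nu)$ in the original metric, with a constant independent of $\nu$. They have at most $K^{O(R_\nu)}=\nu^{o(1)}$ points. This contradicts the choice of $W_\nu$.
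\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Take $W,u,v$ from Proposition~\ref{prop:rough} and $G,\psi$ from Proposition~\ref{prop:exact}. Then $|G|\lesssim n$. Partition $W$ into $\lesssim1$ parts on each of which $\psi$ is injective. By the pigeonhole principle we can keep $\gtrsim n^2$ triples for which $u(x)$, $v(y)$ and $u(x)+v(y)$ lie in three fixed parts and $\psi(u(x)+v(y))-\psi(u(x))-\psi(v(y))$ is constant. The maps $f=\psi\circ u$ and $g=\psi\circ v$ are injective on the remaining rows and columns. The element $f(x)+g(y)$ determines $u(x)+v(y)$, and hence $z$.

Discard the values of $f(x)+g(y)$ that occur fewer than $\gamma n$ times, where $\gamma\gtrsim1$ is small enough that half of the triples remain. Each symbol lies in at most $n$ triples, so it now corresponds to at most $1/\gamma$ values. Let $h(z)$ be the most frequent of them. Then $h$ is injective, and $f(x)+g(y)=h(z)$ for $\gtrsim n^2$ triples.
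\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thomsen}]
A Thomsen figure is a hexagon $x_1,y_2,x_3,y_1,x_2,y_3$ whose opposite sides carry the same symbol. Write its vertices and symbols in an array as in \eqref{eq:array}, and apply Theorem~\ref{thm:inverse}.
\end{proof}

\end{document}
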